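# Estimating level sets of a distribution function: optimal rates with and without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an unknown distribution function on $\mathbb R^d_+$, $d\ge2$. We determine how fast the level set $L(c)=\{F\ge c\}$ can be estimated on growing cubes $[0,T_n]^d$, the loss being the volume of the symmetric difference. Under the hypotheses of Di Bernardino and Laloë (2012), smoothing before thresholding gives a strictly faster rate than theirs, and the best one these hypotheses allow. For the empirical distribution function we obtain the limit law of the error, at rate $\sqrt n/T_n^{d-1}$, and prove efficiency. Our main result removes every assumption on $F$. For sequences satisfying natural monotonicity conditions, the rate $a_n/T_n^{d-1}$ is attainable for all $F$, at almost all levels, if and only if $\sum_n a_nn^{-1/2}(1-T_{n-1}/T_n)<\infty$.

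**Keywords:** Level sets, multivariate distribution function, plug-in estimation, optimal rates, maximal inequality.

## Introduction

We study the estimation of the level sets
$$L(c)=\{x\in\mathbb R^d_+:F(x)\ge c\},\qquad c\in(0,1),$$
of a $d$-variate distribution function $F$. An estimator $F_n$ of $F$ yields the plug-in estimator $L_n(c)=\{F_n\ge c\}$. These sets are unbounded, so they are compared inside a cube $[0,T_n]^d$ which grows with the sample size.

This framework is due to Di Bernardino *et al.* (2013) for $d=2$, and to Di Bernardino and Laloë (2012) for general $d$. The latter assume that, near the level $c$, the gradient of $F$ is bounded below and its Hessian is bounded. If $\int_{[0,T_n]^d}|F-F_n|^p=o_{\mathbb P}(1/v_n)$, they show that the volume of the symmetric difference is $o_{\mathbb P}(1/p_n)$ for
$$p_n=o\Big(v_n^{\frac1{p+1}}\big/T_n^{\frac{(d-1)p}{p+1}}\Big).$$
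Later work turned to risk measures (Di Bernardino *et al.*, 2015), copulas (Coblenz *et al.*, 2018) and depth functions (Armaut *et al.*, 2021).

For compact level sets much more is known, including general plug-in results (Molchanov, 1998; Cuevas *et al.*, 2006) and, for densities, minimax rates (Tsybakov, 1997; Rigollet and Vert, 2009) and exact asymptotics (Cadre, 2006; Mason and Polonik, 2009). For distribution functions on growing cubes, we know of no lower bound, no limit law, and no rate that holds without regularity of $F$. We improve the theorem of Di Bernardino and Laloë in three ways.

1. *Under the same hypotheses*, a smoothed plug-in estimator reaches the faster rate $v_n^{2/(2p+1)}/T_n^{(d-1)(2p-1)/(2p+1)}$. No procedure based on $F_n$ alone guarantees more (Theorem 2.1).
2. *For the empirical distribution function*, the error multiplied by $\sqrt n/T_n^{d-1}$ has an explicit limit law for every $T_n\to\infty$. This law is optimal in the local asymptotic minimax sense (Theorems 3.1 and 3.2).
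3. *With no hypothesis on $F$*, the convergence of one series decides which rates are attainable at almost every level (Theorem 4.1). If it converges, the empirical plug-in estimator attains the rate. If it diverges, no estimator does. For the usual sequences $T_n$, the cost of dropping regularity is slightly more than a factor $\log T_n$.

Section 1 fixes the notation and recalls the earlier theorem. Sections 2, 3 and 4 present the three results in turn, and all proofs are collected in Section 5.

## 1. Notation and preliminaries

Let $d\ge2$, and let $\mathbf X=(X_1,\dots,X_d)$ be a random vector in $\mathbb R^d_+$ with law $P$, distribution function $F$ and margins $F^{(1)},\dots,F^{(d)}$. We write $F\in\mathcal F$ if $F$ is continuous on $\mathbb R^d$, that is, if the margins have no atoms.

For a function $G$ and $T>0$, put $\{G\ge c\}^T=\{x\in[0,T]^d:G(x)\ge c\}$. In particular $L(c)^T=\{F\ge c\}^T$ and $L_n(c)^T=\{F_n\ge c\}^T$. The loss is
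$$d_\lambda(A_1,A_2)=\lambda(A_1\triangle A_2),$$
where $\lambda$ is Lebesgue measure. The measure of a subset $A$ of the line is written $|A|$. The sequence $(T_n)$ is always positive and nondecreasing. Estimators, and indicators of set estimators, are jointly Borel in the sample, the point $x$ and the level $c$.

Let $\mathbb F_n$ be the empirical distribution function of an i.i.d. sample of size $n$. By Donsker's theorem, for every $F$, the process $\sqrt n(\mathbb F_n-F)$ converges weakly for the supremum norm $\|\cdot\|_\infty$ to the $F$-Brownian bridge $\mathbb B$. If $F\in\mathcal F$, then $\mathbb B$ is continuous on the compact set $[0,\infty]^d$.

Given $r,\zeta>0$, let $E$ be the set of points at distance at most $\zeta$ from $\{|F-c|\le r\}$. The two assumptions of Di Bernardino and Laloë (2012) are the following.

**R.** $F\in\mathcal F$ is twice differentiable on $(0,\infty)^d$ and, for some $r,\zeta>0$,
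$$m^\nabla=\inf_{x\in E}\|(\nabla F)_x\|>0,\qquad M_H=\sup_{x\in E}\|(HF)_x\|<\infty .$$

**A1.** For some $1\le p<\infty$ and a positive nondecreasing sequence $(v_n)$,
$$v_n\int_{[0,T_n]^d}|F-F_n|^p\,d\lambda\xrightarrow{\ \mathbb P\ }0 .$$

Reducing $r$ and $\zeta$, we may suppose in **R** that $r<\min(c,1-c)$ and $E\subset(0,\infty)^d$.

**Theorem A** (Di Bernardino and Laloë, 2012, Theorem 3.1). *Assume **R** and **A1**, and that $\partial L(t)^{T_1}\neq\emptyset$ for $|t-c|\le r$. Then $p_n\,d_\lambda(L(c)^{T_n},L_n(c)^{T_n})\to0$ in probability for every increasing positive sequence $p_n=o\big((v_nT_n^{d-1})^{1/(p+1)}/T_n^{d-1}\big)$.*

We shall slice the cube along the direction $\mathbf 1=(1,\dots,1)$, sorting points by their smallest coordinate. A similar splitting is used for antichains by Engel *et al.* (2020). Let $S_T=\{y\in[0,T]^d:\min_jy_j=0\}$, with surface measure $\sigma$, and let $\ell(y)=T-\max_jy_j$. On each face of $S_T$ the map $(y,s)\mapsto y+s\mathbf 1$ has Jacobian one. Thus, for Borel $G\ge0$,
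$$\int_{[0,T]^d}G\,d\lambda=\int_{S_T}\int_0^{\ell(y)}G(y+s\mathbf 1)\,ds\,\sigma(dy),\qquad\sigma(S_T)=d\,T^{d-1}.\tag{1}$$

The function $g(s)=F(y+s\mathbf 1)$ is nondecreasing. Under **R**, whenever $y+s\mathbf 1\in E$, we have $g'(s)=\sum_j\partial_jF\ge m^\nabla$ and $|g''(s)|\le dM_H$. Consequently, for $\varepsilon\le r$,
$$\{s\ge0:|F(y+s\mathbf 1)-c|\le\varepsilon\}\ \text{ is an interval of length at most }2\varepsilon/m^\nabla.\tag{2}$$

## 2. $L_1$ consistency at the optimal rate

We replace $F_n$ by a piecewise linear fit along the diagonal segments. Fix $T,h>0$ and a Borel function $G$ on $[0,T]^d$. If $\ell(y)\ge h$, cut $[0,\ell(y)]$ into $\lfloor\ell(y)/h\rfloor$ intervals of equal length, called *blocks*. Their length lies in $[h,2h)$.

For a block $I$, let $u$ be the increasing affine map sending its endpoints to $\pm1$. Let $\langle\cdot\rangle_I$ denote the average over $s\in I$, functions on the cube being evaluated at $y+s\mathbf 1$. Define
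$$\Pi_hG(y+s\mathbf 1)=\langle G\rangle_I+\big[\,3\langle uG\rangle_I\big]_h\,u(s),\qquad s\in I,$$
where $[z]_h$ is the point of $[-\sqrt h,\sqrt h]$ nearest to $z$. Set $\Pi_hG=0$ on shorter segments and wherever the averages are undefined. The slope is truncated because $F$ is not controlled outside $E$.

**Theorem 2.1.** *Let $c\in(0,1)$ and suppose that $v_nT_n^{d-1}\to\infty$. Put*
$$h_n=(v_nT_n^{d-1})^{-\frac1{2p+1}},\qquad\pi_n=\frac1{T_n^{d-1}h_n^2}=\frac{v_n^{2/(2p+1)}}{T_n^{(d-1)(2p-1)/(2p+1)}}.$$

1. *Under **R** and **A1**,*
$$\pi_n\,d_\lambda\big(L(c)^{T_n},\{\Pi_{h_n}F_n\ge c\}^{T_n}\big)=O_{\mathbb P}(1).$$
2. *Let $\limsup p_n/\pi_n=\infty$, and let $\Psi_n$ be any maps from functions to Borel subsets of $[0,T_n]^d$. There exist $F$ and deterministic distribution functions $F_n$, satisfying all the hypotheses of Theorem A, such that*
$$\limsup_n\ p_n\,d_\lambda\big(L(c)^{T_n},\Psi_n(F_n)\big)\ge1 .$$

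**Remark 1.** If $v_nT_n^{d-1}$ stays bounded, no sequence $p_n$ qualifies in Theorem A. Otherwise $\pi_n$ exceeds the bound of Theorem A by the diverging factor $(v_nT_n^{d-1})^{1/((p+1)(2p+1))}$. For $p=1$ the rate goes from $v_n^{1/2}/T_n^{(d-1)/2}$ to $v_n^{2/3}/T_n^{(d-1)/3}$. The new exponent is that of the classical Landau–Kolmogorov interpolation between an $L_p$ norm and a bound on the second derivative.

## 3. Limit law and efficiency

When $F_n$ converges uniformly, no smoothing is needed. The bound $d_\lambda=O(T_n^{d-1}\|F_n-F\|_\infty)$ follows from (1) and (2), and it is implicit in the proof of Theorem A. Here we identify the limit and show that it cannot be improved.

**Theorem 3.1.** *Assume **R** and $T_n\to\infty$. Each margin $F^{(j)}$ has a unique $c$-quantile $q_j$, at which it has a derivative $f_j\ge m^\nabla$. Let $z_j\in[0,\infty]^d$ have $j$-th coordinate $q_j$ and all other coordinates infinite.*

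*Suppose that $w_n\to\infty$ and that $w_n(F_n-F)$ converges weakly, for the supremum norm, to a random element $Z$ of $C([0,\infty]^d)$. Then*
$$\frac{w_n}{T_n^{d-1}}\,d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\xrightarrow{\ \mathcal L\ }\sum_{j=1}^d\frac{|Z(z_j)|}{f_j}.$$

**Example 1 (Empirical plug-in).** For $F_n=\mathbb F_n$ and $w_n=\sqrt n$, the limit is $W=\sum_j|N_j|/f_j$. Here $N$ is a centred Gaussian vector with covariances $\mathbb P(X_j\le q_j,X_k\le q_k)-c^2$, so that
$$\mathbb EW=\sqrt{\frac{2c(1-c)}{\pi}}\ \sum_{j=1}^d\frac1{f_j}.$$
For $d=3$ and $d=4$ the exact rates are $n^{1/2}/T_n^2$ and $n^{1/2}/T_n^3$. Example 1 of Di Bernardino and Laloë (2012) gives $o(n^{1/3}/T_n^{7/3})$ and $o(n^{1/3}/T_n^{10/3})$.

For $\theta\in\mathbb R^d$, put $s_\theta(x)=\sum_j\theta_j(1_{\{x_j\le q_j\}}-c)$. For large $n$, let $P_{n,\theta}$ be the law with density $1+s_\theta/\sqrt n$ with respect to $P$. Let $L_{n,\theta}$ be the $c$-level set of its distribution function, restricted to $[0,T_n]^d$.

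**Theorem 3.2.** *Assume **R** and $T_n\to\infty$. Let $\chi:\mathbb R_+\to\mathbb R_+$ be bounded, continuous and nondecreasing. For all estimators $\hat L_n\subset[0,T_n]^d$ based on $n$ i.i.d. observations,*
$$\sup_{\Theta\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\ \mathbb E_{P_{n,\theta}}\,\chi\Big(\frac{\sqrt n}{T_n^{d-1}}\,d_\lambda(L_{n,\theta},\hat L_n)\Big)\ \ge\ \mathbb E\chi(W).$$
*Equality holds for $\hat L_n=\{\mathbb F_n\ge c\}^{T_n}$.*

## 4. About the role of regularity

We now let $F$ be arbitrary, so that it may have atoms, a singular part or plateaus. Some levels must then be excluded: on a plateau at height $c$, the empirical plug-in estimator misclassifies each point with probability tending to $1/2$. Our main result characterizes the rates which hold outside a null set of levels.

**Theorem 4.1.** *Let $T_n\to\infty$ and $p_n=a_n/T_n^{d-1}$, where $a_n>0$ and $a_n/\sqrt n$ is eventually nonincreasing. Put*
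$$\Sigma=\sum_{n\ge2}\frac{a_n}{\sqrt n}\Big(1-\frac{T_{n-1}}{T_n}\Big).$$

1. *Suppose that $\Sigma<\infty$. Then, for every distribution function $F$ on $\mathbb R^d_+$ and almost every $c\in(0,1)$,*
$$p_n\,d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\xrightarrow{\ \mathbb P\ }0$$
*whenever $\sqrt n\|F_n-F\|_\infty=O_{\mathbb P}(1)$. This covers $F_n=\mathbb F_n$.*

2. *Suppose that $\Sigma=\infty$, and that $a_n$ is eventually nondecreasing and tends to infinity. Let $\hat L_n(c)$, $c\in(0,1)$, be any estimators based on $n$ i.i.d. observations. There is a distribution function $F$, with independent components and a bounded density, such that for almost every $c\in(0,1)$ the sequence*
$$p_n\,d_\lambda\big(L(c)^{T_n},\hat L_n(c)\big)$$
*is not bounded in probability.*

**Example 2 (Logarithmic factors).** Take
$$p_n=\frac{\sqrt n}{T_n^{d-1}\log^\beta(2+T_n)},\qquad\beta\ge0 .$$

- If $\beta>1$, then $\Sigma\le\int_{T_1}^\infty dT/(T\log^\beta(2+T))<\infty$. The rate is attained for every $T_n\to\infty$.
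- If $\beta\le1$, and $T_n=n^\gamma$ with $\gamma>0$ or $T_n=\log(n+1)$, then $\Sigma=\infty$. No estimator attains the rate for all $F$.
- If $\beta=0$, then $\Sigma=\infty$ for every $T_n\to\infty$, by (6) below. The rate of Example 1 therefore does not extend to all $F$, however slowly the cube grows.

For $\mathbb F_n$, Corollary 3.1 of Di Bernardino and Laloë (2012) gives, under **R**, the rates $o\big(n^{p/(2p+2)}/T_n^{d-1+1/(p+1)}\big)$ for $1\le p<\infty$. The rate above with $\beta>1$ is faster than each of them, and at almost every level it requires nothing of $F$.

Theorem A itself also survives without regularity, up to a logarithm.

**Corollary 4.1.** *Let $F$ be any distribution function on $\mathbb R^d_+$ and let $\beta>1$. For almost every $c$, Assumption **A1** with $v_nT_n^{d-1}\to\infty$ implies*
$$d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)=O_{\mathbb P}\Big(v_n^{-\frac1{p+1}}\big(T_n^{d-1}\log^\beta(2+T_n)\big)^{\frac p{p+1}}\Big).$$

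**Remark 2.** In the proof of the second part of Theorem 4.1, each doubling of the cube shifts the level at which the first margin is read. This leads to averages of an integrable function over shifted shrinking intervals. The failure of almost everywhere convergence for such averages is classical (Nagel and Stein, 1984; Bellow *et al.*, 1990). Normalizations that restore convergence, for these and related averages, are studied by Rosenblatt and Wierdl (1992), Akcoglu *et al.* (2000) and Avramidou (2006). We need prescribed lengths, prescribed normalizations and *monotone* shifts. Lemma 5.2 obtains them from Kraft's construction of prefix codes.

## Conclusion

We have found the optimal rate for the volume of the symmetric difference in three settings. It is $\pi_n$ when $F$ is regular and only an $L_p$ approximation of $F$ is available. It is $\sqrt n/T_n^{d-1}$ for a sample from a regular $F$, and the empirical plug-in estimator is then efficient. For a sample from an arbitrary $F$, the rates attainable at almost every level are described by the condition $\Sigma<\infty$. We have not investigated the corresponding criterion for the Hausdorff distance.

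## 5. Proofs

### Proof of Theorem 2.1

*Proof of 1.* Below, $C$ and $h_0$ are positive constants depending only on $F,c,r,\zeta,d,p$ and $T_1$. Let $T\ge T_1$ and $h\le h_0$. Let $G$ satisfy $\mathcal E=\int_{[0,T]^d}|G-F|^p\,d\lambda<\infty$. For $y\in S_T$, write
$$g(s)=F(y+s\mathbf 1),\qquad e(y)^p=\int_0^{\ell(y)}|G-F|^p(y+s\mathbf 1)\,ds .$$
Fix $y$ with $\ell(y)\ge h$ and $e(y)<\infty$. Call a block *central* if it contains a point $s_0$ with $|g(s_0)-c|\le r$.

For such a point, $|g''|\le dM_H$ within distance $\zeta/\sqrt d$ of $s_0$. Since $0\le g\le1$, Taylor's formula gives $0\le g'(s_0)\le C$. So on a central block $g$ oscillates by at most $Ch$ and lies within $Ch^2$ of an affine function. In particular $|3\langle uF\rangle_I|\le Ch\le\sqrt h$, and the truncation is inactive. The untruncated fit reproduces affine functions and has norm at most $4$ for the supremum norm. Hence, for $h_0$ small,
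$$|\Pi_hF-F|\le Ch^2\le r/2\quad\text{on central blocks}.$$

On any other block, either $g>c+r$ throughout or $g<c-r$ throughout. If $\sqrt{h_0}\le r/2$, then $\Pi_hF$ is on the same side of $c$ as $F$ there, at distance more than $r/2$ from $c$.

The truncation is $1$-Lipschitz, so on every block
$$|\Pi_hG-\Pi_hF|\le\Delta_I:=4\langle|G-F|^p\rangle_I^{1/p}\le4h^{-1/p}e(y).$$
The blocks with $\Delta_I>r/2$ have total length at most $(8/r)^pe(y)^p$. Outside them, a point of $L(c)^T\triangle\{\Pi_hG\ge c\}^T$ must lie in a central block, and it satisfies
$$|F-c|\le|\Pi_hG-F|\le\min\big(r,\ Ch^2+4h^{-1/p}e(y)\big).$$
By (2), such points occupy a length at most $C(h^2+h^{-1/p}e(y))$.

The segments with $\ell(y)<h$ fill a volume at most $d(d-1)T^{d-2}h^2\le CT^{d-1}h^2$. Integrating over $y$ with (1) and Hölder's inequality, we obtain
$$d_\lambda\big(L(c)^T,\{\Pi_hG\ge c\}^T\big)\le C\Big(T^{d-1}h^2+T^{(d-1)(1-1/p)}(\mathcal E/h)^{1/p}+\mathcal E\Big).$$
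Take $G=F_n$, $T=T_n$ and $h=h_n\to0$. Assumption **A1** says that $\mathcal E=o_{\mathbb P}(T_n^{d-1}h_n^{2p+1})$. The right-hand side is therefore $O_{\mathbb P}(T_n^{d-1}h_n^2)$. $\square$

*Proof of 2.* Let $\Gamma$ be a $C^\infty$ distribution function on $\mathbb R$ with $\Gamma(0)=0$, $\Gamma(T_1/2)=1$ and $\Gamma'>0$ in between. Let $J\subset(0,T_1/2)$ be a compact interval with $\Gamma^{-1}(c)$ in its interior. In the Banach space of $C^2$ functions on $\mathbb R$ vanishing outside $J$, let $U$ be the open ball of centre $0$ and radius $\frac12\min_J\Gamma'$.

For $g\in U$, the function $\Gamma+g$ is a distribution function with density at most $2\|\Gamma'\|_\infty$. Its $c$-quantile $q_g$ is interior to $J$. Put
$$F_g(x)=(\Gamma+g)(x_1)\prod_{j\ge2}\Gamma(x_j).$$

This function has bounded first and second derivatives. Take $2r<\min(c,1-c)$, and $\zeta$ so small that $E\subset\{|F_g-c|\le2r\}$. At a point of $E$ all $d$ factors are at least $c-2r$, and one is at most $(c+2r)^{1/d}$. The corresponding coordinate lies in a fixed compact subset of $(0,T_1/2)$, so the corresponding partial derivative is bounded below. Thus $F_g$ satisfies **R**. It satisfies the remaining condition on $F$ in Theorem A because $F_g(\frac{T_1}2\mathbf 1)=1$.

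For $g,\tilde g\in U$ and $T\ge T_1$, we have
$$\int_{[0,T]^d}|F_g-F_{\tilde g}|^p\,d\lambda\le T^{d-1}\int|g-\tilde g|^p.\tag{3}$$
Restricting to $x_2,\dots,x_d\in[T/2,T]$, we also have
$$d_\lambda\big(\{F_g\ge c\}^T,\{F_{\tilde g}\ge c\}^T\big)\ge\Big(\frac T2\Big)^{d-1}|q_g-q_{\tilde g}|\ge\Big(\frac T2\Big)^{d-1}\frac{|(\tilde g-g)(q_g)|}{2\|\Gamma'\|_\infty}.\tag{4}$$

Choose an infinite set $\mathcal N$ of integers along which $\eta_n=(\pi_n/p_n)^{1/4}\to0$. Let $U_N$ be the set of $g\in U$ such that, for all $n\in\mathcal N$ with $n\ge N$ and all $\tilde g\in U$,
$$v_n\int_{[0,T_n]^d}|F_g-F_{\tilde g}|^p\,d\lambda\le\eta_n\ \Longrightarrow\ p_n\,d_\lambda\big(\{F_g\ge c\}^{T_n},\Psi_n(F_{\tilde g})\big)\le1 .$$
If some $g\in U$ lies in no $U_N$, the claim holds with $F=F_g$. Indeed, take $F_n=F_{\tilde g}$ at the infinitely many $n\in\mathcal N$ for which some $\tilde g$ violates the implication, and $F_n=F$ otherwise.

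Suppose then that $U=\bigcup_NU_N$. By Baire's theorem, some $U_N$ is dense in an open ball $V\subset U$. Fix $g\in U_N\cap V$ and a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Put $\omega_n=\eta_nh_n$. For a small fixed $\alpha>0$ and all large $n\in\mathcal N$,
$$g+\alpha\,\omega_n^2\,\phi\big((\cdot-q_g)/\omega_n\big)\in V .$$
Approximating this function, we find $g_n\in U_N$ with
$$\int|g_n-g|^p=O(\omega_n^{2p+1}),\qquad(g_n-g)(q_g)\ge\alpha\,\omega_n^2/2 .$$
By (3), $v_n\int_{[0,T_n]^d}|F_{g_n}-F_g|^p\,d\lambda=O(\eta_n^{2p+1})$, which is eventually at most $\eta_n$. So $\Psi_n(F_g)$ is within $1/p_n$ of both $\{F_g\ge c\}^{T_n}$ and $\{F_{g_n}\ge c\}^{T_n}$. By (4), $p_nT_n^{d-1}\omega_n^2=\eta_n^{-2}$ is then bounded along $\mathcal N$, a contradiction. $\square$

### Proof of Theorem 3.1

Let $D_j=\{x\in\mathbb R^d_+:x_j=\min_ix_i\}$. These sets partition $\mathbb R^d_+$ up to a null set.

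**Lemma 5.1.** *Assume **R**, and let $T_n\to\infty$ and $w_n\to\infty$. The assertions of Theorem 3.1 on the margins hold. Moreover, let Borel functions $Z_n,\tilde Z_n$ converge uniformly on $\mathbb R^d_+$ to $Z,\tilde Z\in C([0,\infty]^d)$. Then*
$$\frac{w_n}{T_n^{d-1}}\,\lambda\Big(D_j\cap[0,T_n]^d\cap\Big\{F+\frac{Z_n}{w_n}\ge c>F+\frac{\tilde Z_n}{w_n}\Big\}\Big)\longrightarrow\frac{(Z(z_j)-\tilde Z(z_j))_+}{f_j}.\tag{5}$$

*Proof.* Take $j=1$ and fix $u=(u_2,\dots,u_d)\in(0,1)^{d-1}$. Put $y_n=(0,T_nu)$ and $g_n(s)=F(y_n+s\mathbf 1)$. Uniformly in $s\ge0$,
$$0\le F^{(1)}(s)-g_n(s)\le\sum_{i\ge2}\mathbb P(X_i>T_nu_i)\to0 .$$

Choose $q_1>0$ with $F^{(1)}(q_1)=c$. Let $V\subset(0,\infty)$ be a compact interval centred at $q_1$ on which $|F^{(1)}-c|\le r/2$. For large $n$ we have $g_n'\ge m^\nabla$ and $|g_n''|\le dM_H$ on $V$. As $0\le g_n\le1$, the $g_n'$ are uniformly bounded and equicontinuous on $V$.

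By the Arzelà–Ascoli theorem, $F^{(1)}$ is $C^1$ on $V$ and $g_n'\to(F^{(1)})'$ uniformly there. Hence $f_1\ge m^\nabla$, the quantile $q_1$ is unique, and $g_n(s_n)=c$ for some $s_n\to q_1$.

Let $B$ bound $|Z_n|$ and $|\tilde Z_n|$ for large $n$. On the set in (5) we have $|F-c|\le B/w_n$. By (2), once $B/w_n\le r$, its section along any diagonal segment has length at most $2B/(m^\nabla w_n)$. Along the segment issued from $y_n$, the section consists of points $s=s_n+t/w_n$ with $|t|\le2B/m^\nabla$.

For each fixed $t$, the point $s=s_n+t/w_n$ eventually belongs to $[0,\ell(y_n)]$, because $\ell(y_n)\to\infty$. Moreover $y_n+s\mathbf 1\to z_1$, so
$$w_n\big(g_n(s)-c\big)+Z_n(y_n+s\mathbf 1)\to f_1t+Z(z_1),$$
and likewise for $\tilde Z_n$. By bounded convergence, $w_n$ times the length of the section tends to
$$\big|\{t:f_1t+Z(z_1)\ge0>f_1t+\tilde Z(z_1)\}\big|=(Z(z_1)-\tilde Z(z_1))_+/f_1 .$$
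By (1), the left side of (5) is the integral of these rescaled lengths over $u\in(0,1)^{d-1}$. They are bounded by $2B/m^\nabla$, so (5) follows by bounded convergence. $\square$

Apply (5) to the pairs $(Z_n,\tilde Z_n)$ and $(\tilde Z_n,Z_n)$, and sum over $j$. This gives
$$\frac{w_n}{T_n^{d-1}}\,d_\lambda\Big(\Big\{F+\frac{Z_n}{w_n}\ge c\Big\}^{T_n},\Big\{F+\frac{\tilde Z_n}{w_n}\ge c\Big\}^{T_n}\Big)\longrightarrow\sum_{j=1}^d\frac{|Z(z_j)-\tilde Z(z_j)|}{f_j}.\tag{5'}$$
Theorem 3.1 follows from the case $\tilde Z_n=0$ and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). $\square$

### Proof of Theorem 3.2

The distribution function of $P_{n,\theta}$ is $F+Z_\theta/\sqrt n$, where $Z_\theta(x)=\mathbb E[s_\theta(\mathbf X)1_{\{\mathbf X\le x\}}]$. This function is continuous on $[0,\infty]^d$. For a law $Q$, define a parameter and its estimator by
$$\psi_j(Q)=\frac{Q(x_j\le q_j)-c}{f_j},\qquad\hat\psi_{n,j}=\frac{\lambda(D_j\cap\hat L_n)-\lambda(D_j\cap L(c)^{T_n})}{T_n^{d-1}}.$$
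Here $q_j$, $f_j$ and $L(c)$ refer to the fixed law $P$. Lemma 5.1, applied to $(Z_\theta,0)$ and $(0,Z_\theta)$, gives
$$\frac{\sqrt n}{T_n^{d-1}}\Big(\lambda(D_j\cap L_{n,\theta})-\lambda(D_j\cap L(c)^{T_n})\Big)\to\frac{Z_\theta(z_j)}{f_j}=\sqrt n\,\psi_j(P_{n,\theta}).$$
Since $d_\lambda(A_1,A_2)\ge\sum_j|\lambda(D_j\cap A_1)-\lambda(D_j\cap A_2)|$, we get for each $\theta$, with a deterministic remainder,
$$\frac{\sqrt n}{T_n^{d-1}}\,d_\lambda(L_{n,\theta},\hat L_n)\ge\sum_j\sqrt n\,\big|\hat\psi_{n,j}-\psi_j(P_{n,\theta})\big|-o(1).$$

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). It concerns a differentiable parameter, a linear tangent set, and a loss whose sublevel sets are closed, convex and symmetric. It bounds the local minimax risk, in the form appearing in Theorem 3.2, from below by the expected loss of a centred Gaussian vector with the covariance of the efficient influence function.

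Here the tangent set $\{s_\theta\}$ is linear. It contains the influence functions $(1_{\{x_j\le q_j\}}-c)/f_j$ of the $\psi_j$, which are therefore efficient. With the loss $z\mapsto\chi(\sum_j|z_j|)$ the bound is $\mathbb E\chi(W)$. The remainder $o(1)$ is harmless because $\chi$ is uniformly continuous.

Under $P_{n,\theta}$, the process $\sqrt n(\mathbb F_n-F)$ converges weakly to $\mathbb B+Z_\theta$ by Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.12). Apply (5′) with $\tilde Z_n=Z_\theta$, together with the extended continuous mapping theorem. The normalized error of the empirical plug-in estimator converges in law to $W$ for every $\theta$, which gives the equality. $\square$

### Proof of Theorem 4.1

Choose $n_1$ beyond which the monotonicity assumptions hold, and let $n_{k+1}=\min\{n:T_n\ge2T_{n_k}\}$. Put
$$\tau_k=T_{n_k},\qquad A_k=a_{n_k},\qquad\varepsilon_k=n_k^{-1/2},\qquad b_k=A_k\varepsilon_k .$$
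The sum of $1-T_{n-1}/T_n$ over $n_k<n\le n_{k+1}$ is at least $(\tau_{k+1}-\tau_k)/\tau_{k+1}\ge1/2$. Treating its last term separately, it is at most $1+(T_{n_{k+1}-1}-\tau_k)/\tau_k\le2$. These indices therefore contribute between $b_{k+1}/2$ and $2b_k$ to $\Sigma$, and
$$\Sigma<\infty\iff\sum_kb_k<\infty.\tag{6}$$

*Proof of 1.* Fix $c_1\in(0,1)$ and $\rho>0$ with $F(\rho\mathbf 1)>c_1$. Let $\nu_T$ be the image under $F$ of Lebesgue measure on $\{x\in[0,T]^d:F(x)\le c_1\}$. Every point of this set has a coordinate below $\rho$, so $\nu_T(\mathbb R)\le d\rho T^{d-1}$. Put
$$\mathcal M_T(c)=\sup_{\varepsilon>0}\frac{\nu_T([c-\varepsilon,c+\varepsilon])}{2\varepsilon}.$$
This quantity is nondecreasing in $T$. The Hardy–Littlewood inequality for finite measures states that $|\{\mathcal M_T>t\}|\le3\nu_T(\mathbb R)/t$. Hence, for every $\eta>0$,
$$\big|\{c:b_k\mathcal M_{2\tau_k}(c)>\eta\,\tau_k^{d-1}\}\big|\le3d\rho\,2^{d-1}b_k/\eta .$$
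These bounds are summable in $k$. By the Borel–Cantelli lemma, applied for each rational $\eta$,
$$b_k\mathcal M_{2\tau_k}(c)/\tau_k^{d-1}\to0\quad\text{for almost every }c.\tag{7}$$

Fix such a level $c<c_1$. The symmetric difference is contained in $\{|F-c|\le\|F_n-F\|_\infty\}$. With probability tending to one, $\|F_n-F\|_\infty\le c_1-c$. For $n_k\le n<n_{k+1}$ we have $\tau_k\le T_n<2\tau_k$ and $a_n/\sqrt n\le b_k$. So, on that event,
$$p_n\,d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\le2\sqrt n\,\|F_n-F\|_\infty\ \frac{b_k\mathcal M_{2\tau_k}(c)}{\tau_k^{d-1}}.$$
The right side tends to zero in probability. It remains to let $c_1$ increase to $1$ along a sequence. $\square$

The second part rests on the following lemma.

**Lemma 5.2.** *Let $A_k>0$ be nondecreasing with $A_k\to\infty$. Let $b_k\in(0,1]$ be nonincreasing with $\sum_kb_k=\infty$, and put $\varepsilon_k=b_k/A_k$. There exist an integrable function $\varphi$ on $(0,\infty)$ with $\varphi(u)\ge e^{-u}$, and a positive nonincreasing sequence $\delta_k\to0$, such that*
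$$\limsup_k\ A_k\int_{t-\delta_k-\varepsilon_k}^{t-\delta_k+\varepsilon_k}\varphi(u)\,du=\infty\qquad\text{for every }t>0 .$$

*Proof.* Put $\alpha_k=\lceil\log_2A_k\rceil$, $\beta_k=\lceil\log_2(1/b_k)\rceil\ge0$ and $N_k=\alpha_k+\beta_k$. These sequences are nondecreasing, and
$$2^{-N_k}\le\varepsilon_k,\qquad A_k2^{-\alpha_k}\ge\tfrac12,\qquad\sum_k2^{-\beta_k}=\infty .$$

*Groups of indices.* Choose successive finite intervals of integers $K_1<K_2<\cdots$ such that, with $l_k=\beta_k+i$ for $k\in K_i$,
$$\alpha_k\ge2i\ \text{ on }K_i,\qquad\sum_{k\in K_i}2^{-l_k}=1 .$$
To do so, start $K_i$ far enough out and add indices one at a time. The series diverges. Before $2^{-l_k}$ is added, the partial sum is a multiple of $2^{-l_k}$, so it cannot jump over $1$.

*One function for each group.* Fix $i$ and let $l=\max_{k\in K_i}l_k$. Choose integers $i<e_1<\dots<e_l$ such that, for each $k\in K_i$, exactly $l_k$ of them are at most $N_k$. This is possible because $l_k\le N_k-i$ and, within $K_i$, $0\le l_{k+1}-l_k\le N_{k+1}-N_k$.

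For $u\in\mathbb R$, let $\xi_j(u)=\lfloor2^{e_j}u\rfloor\bmod2$ be the binary digit of $u$ in position $e_j$. Put
$$\varphi_i(u)=2^l\,1_{\{\xi_1(u)=\dots=\xi_l(u)=0\}}.$$
This function has period $1$ and mean $1$.

Suppose that $\xi_1(u)=\dots=\xi_{l_k}(u)=0$ for some $k\in K_i$. On the dyadic interval of length $2^{-N_k}$ containing $u$, these $l_k$ digits vanish and the other $l-l_k$ are free. The integral of $\varphi_i$ over that interval is thus $2^{l_k-N_k}=2^{i-\alpha_k}$, and so
$$A_k\int_{u-\varepsilon_k}^{u+\varepsilon_k}\varphi_i\ \ge\ 2^{i-1}.\tag{8}$$

*Monotone shifts.* Tile $[0,1)$ from left to right by intervals of lengths $2^{-l_k}$, $k\in K_i$. The lengths are nonincreasing, so these intervals are dyadic. The one with index $k$ consists of the numbers whose binary expansion starts with a certain word $w^k\in\{0,1\}^{l_k}$. Every word of length $l$ starts with exactly one $w^k$, and the $w^k$, padded with zeros, increase lexicographically. Therefore
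$$s_k=\sum_{j\le l_k}w^k_j\,2^{-e_j}\in[0,2^{-i})$$
is increasing in $k\in K_i$.

Given $x\in\mathbb R$, choose $k\in K_i$ such that $(\xi_1(x),\dots,\xi_l(x))$ starts with $w^k$. Subtracting $s_k$ from $x$ turns these $l_k$ digits into zeros, with no borrowing. We have shown:

$(*)$ for every $x\in\mathbb R$ there is $k\in K_i$ such that (8) holds at $u=x-s_k$.

*Assembling the groups.* For $k\in K_i$, put $\delta_k=2^{1-i}-s_k\in(2^{-i},2^{1-i}]$. Put $\delta_k=1$ before $K_1$, and $\delta_k=\delta_{k-1}$ between groups. This sequence is nonincreasing and tends to zero. Define
$$\varphi(u)=e^{-u}\Big(1+\sum_{i\ge1}i^{-2}\varphi_i(-u)\Big),\qquad u>0 .$$
It is integrable, since each $\varphi_i$ has period $1$ and mean $1$.

Given $t>0$ and $i$, apply $(*)$ to $x=2^{1-i}-t$. We obtain $k\in K_i$ such that (8) holds at $u=\delta_k-t$. For large $i$, the interval with centre $t-\delta_k$ and radius $\varepsilon_k$ lies in $(0,2t)$. Hence
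$$A_k\int_{t-\delta_k-\varepsilon_k}^{t-\delta_k+\varepsilon_k}\varphi\ \ge\ e^{-2t}\,\frac{2^{i-1}}{i^2},$$
which tends to infinity with $i$. $\square$

*Proof of 2.* Multiplying $a_n$ by a constant, we may assume $b_k\le1$. By (6), Lemma 5.2 applies. Let $\varphi$ and $(\delta_k)$ be given by it.

*Step 1: a family of distributions.* The function $Q(u)=\int_u^\infty\varphi$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,Q(0)]$. Define a distribution function $G_1$, supported on $[0,Q(0)]$, by $G_1(Q(u))=e^{-u}$. It is $1$-Lipschitz because $\varphi(u)\ge e^{-u}$.

Let $G_2$ vanish at $0$, equal $e^{-\delta_k/(d-1)}$ on $[3\tau_k/4,\tau_k]$ for each $k$, and be interpolated linearly in the gaps. Since $\delta_k$ is nonincreasing and tends to $0$, this is a distribution function. It is Lipschitz because each gap has length at least $\tau_1/2$. Put
$$F_*(x)=G_1(x_1)\prod_{j\ge2}G_2(x_j).$$

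For $\theta>0$, the power $F_*^\theta$ (a Lehmann alternative) is a distribution function with independent components. Its Lebesgue density is bounded if $\theta\ge1$. Its density with respect to the law $F_*$ is $\theta^dF_*^{\theta-1}$. Under $F_*^\theta$, the variable $-\log F_*(\mathbf X)$ is a sum of $d$ exponential variables of mean $1/\theta$. For $x\ge1$, the Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(F_*^\theta,F_*^{x\theta})=d\,(x-1-\log x)\le d\,(x-1)^2/2.\tag{9}$$

*Step 2: separation of the level sets.* For $t>0$, let $B_k(t)=\{F_*\ge e^{-t}\}^{\tau_k}$. These sets increase with $t$. If $x_2,\dots,x_d\in[3\tau_k/4,\tau_k]$ and $t>\delta_k$, then $F_*(x)\ge e^{-t}$ is equivalent to $x_1\ge Q(t-\delta_k)$. So, as soon as $\tau_k\ge Q(0)$ and $\delta_k+\varepsilon_k<t$,
$$\lambda\big(B_k(t+\varepsilon_k)\setminus B_k(t-\varepsilon_k)\big)\ge\Big(\frac{\tau_k}4\Big)^{d-1}\int_{t-\delta_k-\varepsilon_k}^{t-\delta_k+\varepsilon_k}\varphi .$$
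Since $p_{n_k}=A_k/\tau_k^{d-1}$, Lemma 5.2 gives
$$\limsup_k\ p_{n_k}\,\lambda\big(B_k(t+\varepsilon_k)\setminus B_k(t-\varepsilon_k)\big)=\infty\qquad\text{for every }t>0.\tag{10}$$

*Step 3: a fixed level.* Fix $c\in(0,1)$. For $s>0$, let $\mathbb P_s$ denote i.i.d. sampling from $F_*^\theta$ with $\theta=-(\log c)/s$. Under $\mathbb P_s$, the target $L(c)^{\tau_k}$ is $B_k(s)$. Put $\kappa(s)=\frac14e^{-18d/s^2}$. For integers $k,M\ge1$, define the Borel set
$$V_{k,M}=\Big\{s>0:\ \mathbb P_s\Big(p_{n_k}\,d_\lambda\big(B_k(s),\hat L_{n_k}(c)\big)\ge M\Big)\ge\kappa(s)\Big\}.$$

Fix $t>0$ and $M$. For infinitely many $k$, the quantity in (10) is at least $2M$ and $5\varepsilon_k\le t$. For such a $k$, take $s\in[t-2\varepsilon_k,t-\varepsilon_k]$ and $s'=s+3\varepsilon_k$. Then $t+\varepsilon_k\le s'\le2s$, and
$$p_{n_k}\,d_\lambda\big(B_k(s),B_k(s')\big)\ge2M .$$
By the triangle inequality, the events appearing in the definition of $V_{k,M}$ at $s$ and at $s'$ cover the sample space.

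By (9) and $n_k\varepsilon_k^2=1$, the divergence between the laws of $n_k$ observations under $\mathbb P_{s'}$ and under $\mathbb P_s$ is at most $9d/(2s^2)\le18d/s'^2$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $P_1(A)+P_2(A^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_2)}$ for every event $A$. So one of the two events has probability at least $\kappa(s')\ge\kappa(s)$ under its own law. Thus $s\in V_{k,M}$ or $s'\in V_{k,M}$. Letting $s$ vary, we get
$$\big|V_{k,M}\cap[t-2\varepsilon_k,t+2\varepsilon_k]\big|\ge\varepsilon_k\qquad\text{for infinitely many }k.$$

This holds for every $t>0$. Hence, for all $K$ and $M$, the set $(0,\infty)\setminus\bigcup_{k\ge K}V_{k,M}$ has no point of density, and it is null by Lebesgue's density theorem. So almost every $s$ belongs, for every $M$, to infinitely many $V_{k,M}$.

Since $\kappa(s)$ does not depend on $M$, the sequence $p_n\,d_\lambda(L(c)^{T_n},\hat L_n(c))$ is not bounded in probability under $\mathbb P_s$ for such an $s$. Equivalently, it is not bounded in probability under $F_*^\theta$ for almost every $\theta>0$.

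*Step 4: almost all levels at once.* For fixed $n$ and $M$, the probability under $F_*^\theta$ that the normalized error is at least $M$ is a Borel function of $(c,\theta)$. So the set of pairs $(c,\theta)$ at which the sequence is bounded in probability is Borel. By Step 3, its section at every $c$ is null. By Fubini's theorem, its section at almost every $\theta$ is null. Choose such a $\theta$ in $[1,2]$ and take $F=F_*^\theta$. $\square$

### Proof of Corollary 4.1

Fix $c_1\in(0,1)$ and put $\Lambda(T)=T^{d-1}\log^\beta(2+T)$. The derivation of (7) applies to $\tau_k=2^k$ and $b_k=k^{-\beta}$. Since $\mathcal M_T$ is nondecreasing in $T$, it gives $\sup_{T\ge T_1}\mathcal M_T(c)/\Lambda(T)<\infty$ for almost every $c<c_1$.

As in the proof of Theorem A, split the symmetric difference according to whether $|F-F_n|\le\varepsilon$. For $0<\varepsilon\le c_1-c$, Markov's inequality yields
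$$d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\le2\varepsilon\,\mathcal M_{T_n}(c)+\varepsilon^{-p}\int_{[0,T_n]^d}|F-F_n|^p\,d\lambda .$$
Take $\varepsilon=(v_n\Lambda(T_n))^{-1/(p+1)}$, which tends to zero. Both terms are then $O_{\mathbb P}\big(v_n^{-1/(p+1)}\Lambda(T_n)^{p/(p+1)}\big)$. Finally let $c_1$ increase to $1$ along a sequence. $\square$

## References

- Akcoglu, M., Jones, R. L. and Rosenblatt, J. (2000). The worst sums in ergodic theory. *Michigan Math. J.* 47, 265–285.
- Armaut, E., Diel, R. and Laloë, T. (2021). Estimation of the covariate conditional tail expectation: a depth-based level set approach. arXiv:2109.03017.
- Avramidou, P. (2006). On certain weighted moving averages and their differentiation analogues. *New York J. Math.* 12, 19–37.
- Bellow, A., Jones, R. and Rosenblatt, J. (1990). Convergence for moving averages. *Ergodic Theory Dynam. Systems* 10, 43–62.
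- Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.* 97, 999–1023.
- Coblenz, M., Dyckerhoff, R. and Grothe, O. (2018). Nonparametric estimation of multivariate quantiles. *Environmetrics* 29(2).
- Cuevas, A., González-Manteiga, W. and Rodríguez-Casal, A. (2006). Plug-in estimation of general level sets. *Aust. N. Z. J. Stat.* 48, 7–19.
- Di Bernardino, E. and Laloë, T. (2012). Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035.
- Di Bernardino, E., Laloë, T., Maume-Deschamps, V. and Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. *ESAIM Probab. Stat.* 17, 236–256.
- Di Bernardino, E., Laloë, T. and Servien, R. (2015). Estimating covariate functions associated to multivariate risks: a level set approach. *Metrika* 78, 497–526.
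- Engel, K., Mitsis, T., Pelekis, C. and Reiher, C. (2020). Projection inequalities for antichains. *Israel J. Math.* 238, 61–90.
- Mason, D. M. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. *Ann. Appl. Probab.* 19, 1108–1142.
- Molchanov, I. (1998). A limit theorem for solutions of inequalities. *Scand. J. Statist.* 25, 235–242.
- Nagel, A. and Stein, E. M. (1984). On certain maximal functions and approach regions. *Adv. Math.* 54, 83–106.
- Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15, 1154–1178.
- Rosenblatt, J. and Wierdl, M. (1992). A new maximal inequality and its applications. *Ergodic Theory Dynam. Systems* 12, 509–558.
- Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* 25, 948–969.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
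- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
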